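# MULTILEVEL PRECONDITIONERS FOR BACKWARD PARABOLIC PROBLEMS WITH VERY SMALL REGULARIZATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drăgănescu and Dupont constructed a multilevel preconditioner for Tikhonov regularization whose error bound and coarsest mesh size $h_0$ are governed by the ratio of the discretization error to the regularization parameter $\beta$. We weaken this dependence for forward operators that are products of factors satisfying a conditional stability estimate. The main application is the backward parabolic problem with smooth coefficients on a convex polytope, discretized by linear elements of size $h$ and backward Euler steps proportional to $h^2$. With $m$ forward and $m$ adjoint solves on the finest level, our preconditioner is within spectral distance $3(\mu h^2+\beta^{-1/2}(\mu h^2)^{m+1})$ of the inverse Hessian, provided this quantity and $\mu h_0^2$ are small. Here $\mu=C_\nu\beta^{-\nu}$, for some $\nu<1/2$ in general and for every $\nu>0$ if the diffusion is independent of time. If, in addition, the drift has a potential, then $\mu=C\ln^2(1/\beta)$. For time-independent diffusion the distance therefore tends to zero when $\beta\ge h^s$ and $s<4(m+1)$. This exponent is optimal among linear schemes that access the finest-level propagators only by applying them and their adjoints.

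## 1. Introduction

Let $K$ be a compact operator on $L^2(\Omega)$. Tikhonov regularization of the equation $Ku=f$, discretized in a space $V_h$, leads to the system

$$H^h_\beta u=\beta^{-1}(K^h)^*f_h,\qquad H^h_\beta\overset{\rm def}{=}I+\beta^{-1}(K^h)^*K^h. \tag{1.1}$$

When $K$ is the solution operator of an evolution equation, each product with the Hessian $H^h_\beta$ costs a forward and an adjoint solve. The purpose of a multilevel method is to move most of these solves to coarser meshes.

Building on the Schwarz preconditioners of Rieder [19] and of Hanke and Vogel [12], Drăgănescu and Dupont [7] introduced a W-cycle preconditioner $K^h_\beta$, called MLAS. For a smoothing operator discretized to order $p$, their main result [7, Theorem 5.4] is

$$d_h\big(K^h_\beta,(H^h_\beta)^{-1}\big)\le C\Big(\frac{h^p}{\beta}\Big)^2\qquad\text{if }\ \frac{h_0^p}{\beta}\le c. \tag{1.2}$$

Here $d_h$ is the spectral distance and $h_0$ is the coarsest mesh size. The method has been extended to constrained problems [8, 9], algebraic multigrid [3] and fractional diffusion [2]. The abstract estimates in [3, Theorem 2] and [2, Theorem 3.1] still depend on the approximation error divided by $\beta$.

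The better scale $h^p/\sqrt\beta$ goes back to the analysis of projection discretizations in [12, 19]. It is also the limit of the construction: for the heat equation, where $p=2$, MLAS is indefinite once $\beta<ch^4$, however accurate the coarse solver is (Section 4.1).

In this article we pass that limit by using a factorization $K=S_J\cdots S_1$. For an evolution equation the factors are the propagators over $J\approx\frac12\ln(1/\beta)$ subintervals. We apply the W-cycle to the optimality system for the intermediate states, and then correct the computed states toward an exact orbit of the fine discretization. This yields a preconditioner $Z_m$ for the unchanged Hessian in (1.1), at the price of $m$ forward and $m$ adjoint solves on the finest level.

For the parabolic problems of [7], with smooth coefficients and the discretization specified in Section 6.1, we prove

$$d_h\big(Z_m,(H^h_\beta)^{-1}\big)\le 3\eta,\qquad \eta=\mu h^2+\frac{(\mu h^2)^{m+1}}{\sqrt\beta}, \tag{1.3}$$

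provided $\beta\le e^{-2}$, $\mu h_0^2\le1/3$ and $\eta\le1/4$. The number $\mu$ takes the place of $1/\beta$ in (1.2):

| Coefficients | $\mu$ |
|---|---|
| general | $C_\nu\beta^{-\nu}$ for any $\nu>\delta$, with an explicit $\delta<1/2$ |
| time-independent diffusion, any drift | $C_\nu\beta^{-\nu}$ for any $\nu>0$ |
| time-independent diffusion, drift with a potential | $C\ln^2(1/\beta)$ |

The last row includes the heat equation and the numerical example of [7]. There a coarsest mesh of size $c/\ln(1/\beta)$ suffices. In the last two rows, $Z_1$ does the same finest-level work as MLAS and its distance tends to zero for $\beta\ge h^s$, $s<8$. Each further pair of solves raises this threshold by four. We show that linear schemes, as defined in Section 7, cannot do better. Under the hypotheses of [7] alone, the case $J=1$ gives the bound $Ch^{2p}/\beta$ for $h_0^p\le c\sqrt\beta$.

Several ingredients are borrowed. The level transfer and the Newton recursion come from [7] and are related to multigrid of the second kind [11]. Intermediate states are standard unknowns in time-domain decomposition [13]. Exponential weighting in time, justified by logarithmic convexity [1], underlies the backward beam method of Buzbee and Carasso [4]. The orbit correction is a linear analogue of refinement in numerical shadowing [10]. Other space-time approaches to inverse parabolic problems appear in [6, 16, 18]. We are not aware of an estimate such as (1.3) in this literature.

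All results concern the discrete system (1.1) in exact arithmetic. They do not improve its discretization error. The constants depend on the differential equation and may be large when the diffusion is small.

Section 2 introduces the hypotheses and the optimality system, and Section 3 collects perturbation lemmas. The two-level and multilevel preconditioners are treated in Sections 4 and 5, and parabolic problems in Section 6. The main results are Theorems 5.1 and 6.1. Section 7 contains lower bounds. A Carleman estimate is proved in Appendix A, and Appendix B lists the notation.

## 2. Notation and problem formulation

Let $\mathcal X$ be the real space $L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Sobolev norms are written $\|\cdot\|_k$. For $h_i=2^{-i}h_0$, let $V_{h_0}\subset V_{h_1}\subset\cdots$ be finite-dimensional subspaces with orthogonal projections $\pi_{h_i}$. We assume that

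$$K=S_J\cdots S_1,\qquad K^h=S^h_J\cdots S^h_1,$$

with bounded factors. Each $S_j^h\in L(V_h)$ is extended by zero on $V_h^\perp$. The Hessian $H=H^h_\beta$ acts on $V_h$, and $\|u\|_H^2=\langle Hu,u\rangle$.

Given positive weights with $\gamma_1\cdots\gamma_J=\beta^{-1/2}$, put

$$B_j=\gamma_jS_j,\qquad B_j^h=\gamma_jS_j^h,\qquad B^h=\beta^{-1/2}K^h.$$

**Condition 2.1.** There are numbers $p,\alpha>0$ and $\rho,\kappa\ge1$ such that the following hold on all levels.

**[a]** approximation: $\ \sum_{j=1}^J\|B_j-B_j^h\|\le\alpha h^p$.

**[b]** stability: $\ \|B^h_J\cdots B^h_{j+1}\|\le\rho$ for $1\le j<J$.

**[c]** conditional stability: for all $y_0,\dots,y_J\in\mathcal X$,

$$\max_j\|y_j\|\le\kappa\Big(\|y_0\|+\|y_J\|+\sum_{j=1}^J\|y_j-B_jy_{j-1}\|\Big), \tag{2.1}$$

$$\max_j\|y_j\|\le\kappa\Big(\|y_0\|+\|y_J\|+\sum_{j=1}^J\|y_{j-1}-B_j^*y_j\|\Big). \tag{2.2}$$

The numbers $J,\alpha,\rho,\kappa$ may depend on $\beta$. Part [c] involves only the continuous operators.

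**Remark 2.2.** The hypotheses of [7] imply $\|K-K^h\pi_h\|\le Ch^p$; see Condition 2.1[b] and Remark 2.2 there. Hence they imply our condition with $J=\kappa=\rho=1$ and $\alpha=C\beta^{-1/2}$.

**Example 2.3.** Let $S_j=S$ be symmetric, with $\|S-S_j^h\|\le Ch^p$, and take $\gamma_j=\gamma=\beta^{-1/(2J)}$. Then [c] holds with $\kappa=1$. Indeed, one solves the recurrence forward on the spectral subspace where $|\gamma S|\le1$, and backward on its complement. Now $\alpha=CJ\beta^{-1/(2J)}$, so factoring has reduced the power of $\beta$.

Let $\mathcal U=\mathcal X^{J+1}\times\mathcal X^J$, with elements $z=(y,q)$, where $y=(y_0,\dots,y_J)$ and $q=(q_1,\dots,q_J)$. Let $\mathcal U_h=V_h^{2J+1}$. We write $|\cdot|_\infty$ and $|\cdot|_1$ for the maximum and the sum of the norms of the components. Define

$$(\mathbf Ly)_j=y_j-B_jy_{j-1},\qquad \mathbf Qy=(y_0,0,\dots,0,y_J),\qquad \mathbf A=\begin{pmatrix}\mathbf Q&\mathbf L^*\\ \mathbf L&0\end{pmatrix}.$$

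Thus $\mathbf A(y,q)=(g,\varphi)$ means

$$\begin{aligned}&y_0-B_1^*q_1=g_0,\qquad q_j-B_{j+1}^*q_{j+1}=g_j\quad(0<j<J),\qquad y_J+q_J=g_J,\\ &y_j-B_jy_{j-1}=\varphi_j\quad(1\le j\le J).\end{aligned}\tag{2.3}$$

The operators $\mathbf L_h$ and $\mathbf A_h$ are defined in the same way from the $B_j^h$. A product with $\mathbf L_h$ costs one forward solve, and a product with $\mathbf A_h$ costs one forward and one adjoint solve.

For $v=(v_0,v_1)\in\mathcal X^2$, with the Hilbert norm, let $\mathbf Ev$ be the right-hand side with $g_0=v_0$, $g_J=v_1$ and all other components zero. Then $\mathbf E^*(y,q)=(y_0,y_J)$.

Substitution reduces the discrete form of (2.3) to an equation for $y_0$ with operator $I+(B^h)^*B^h$. Hence $\mathbf A_h$ is invertible. For $v\in V_h^2$, the first component of $\mathbf A_h^{-1}\mathbf Ev$ is

$$Fv\overset{\rm def}{=}H^{-1}\big(v_0+(B^h)^*v_1\big),\qquad\text{and}\qquad FF^*=H^{-1}. \tag{2.4}$$

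In particular, the solution of (1.1) is $u_h^{\min}=F(0,\beta^{-1/2}f_h)$.

**Lemma 2.4.** *Under Condition 2.1[c], $\mathbf A$ is invertible and*

$$|\mathbf A^{-1}r|_\infty\le4\kappa^2|r|_1,\qquad |\mathbf A^{-1}\mathbf Ev|_\infty\le\sqrt2\,\kappa\|v\|.$$

*Proof.* Invertibility follows by substitution, as above. Let $\mathbf Az=r=(g,\varphi)$ and put $q_0=B_1^*q_1$. Then

$$N^2\overset{\rm def}{=}\|y_0\|^2+\|y_J\|^2=\langle g,y\rangle-\langle q,\varphi\rangle\le|r|_1|z|_\infty .$$

Apply (2.1) to $y$ and (2.2) to $(q_0,\dots,q_J)$. Since $q_0=y_0-g_0$ and $q_J=g_J-y_J$, we obtain

$$|z|_\infty\le\kappa(\sqrt2N+|r|_1)\le\tfrac12|z|_\infty+(\kappa^2+\kappa)|r|_1 .$$

This proves the first bound.

If $r=\mathbf Ev$, the sums in (2.1) and (2.2) vanish, and $v=(y_0,y_J)+(-q_0,q_J)$. The two summands are orthogonal because $\langle y_0,q_0\rangle=\langle y_J,q_J\rangle$. Each therefore has norm at most $\|v\|$, and the second bound follows. ∎

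## 3. The spectral distance and the backward error

For symmetric positive definite operators on $V_h$, the spectral distance of [7] is

$$d_h(T_1,T_2)=\sup_{u\ne0}\Big|\ln\frac{\langle T_1u,u\rangle}{\langle T_2u,u\rangle}\Big|.$$

It equals the largest $|\ln\lambda|$ over the eigenvalues of $T_2^{-1}T_1$, so it is unchanged when both operators are inverted. The Newton step for inverting $H$ is $\mathcal N_H(Z)=2Z-ZHZ$.

**Lemma 3.1.** *Let $\tilde F:V_h^2\to V_h$ be linear, with $\|H^{1/2}(\tilde F-F)\|\le\eta\le1/4$. Then $Z=\tilde F\tilde F^*$ and $\mathcal N_H(Z)$ are positive definite, and*

$$d_h(Z,H^{-1})\le3\eta,\qquad d_h(\mathcal N_H(Z),H^{-1})\le8\eta^2 .$$

*Proof.* By (2.4), $F^*H^{1/2}$ is an isometry. Hence the eigenvalues $\lambda$ of $H^{1/2}ZH^{1/2}$ lie in $[(1-\eta)^2,(1+\eta)^2]$, which gives the first bound. The Newton step replaces $\lambda$ by $1-x$, where $x=(1-\lambda)^2\le(9\eta/4)^2\le81/256$. Finally, $-\ln(1-x)\le x/(1-x)\le8\eta^2$. ∎

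Since $\mathbf A_h$ is indefinite, we measure an approximate inverse $\mathbf G$ by its backward error $\mathbf G^{-1}-\mathbf A_h$, in the norm

$$[\mathbf D]\overset{\rm def}{=}4\kappa^2\sup_{z\ne0}\frac{|\mathbf Dz|_1}{|z|_\infty}.$$

Condition 2.1 is assumed in the rest of this section. Each factor occurs twice in (2.3), so

$$[\mathbf A_h-\mathbf A]\le8\kappa^2\alpha h^p. \tag{3.1}$$

**Lemma 3.2.** *If $\mathbf M\in L(\mathcal U)$ is symmetric and $[\mathbf M-\mathbf A]\le1/2$, then $\mathbf M$ is invertible and*

$$|\mathbf M^{-1}r|_\infty\le8\kappa^2|r|_1,\qquad|\mathbf M^{-1}\mathbf Ev|_\infty\le\sqrt8\,\kappa\|v\|,\qquad\|\mathbf E^*\mathbf M^{-1}r\|\le\sqrt8\,\kappa|r|_1 .$$

*Proof.* By Lemma 2.4, $\mathbf A^{-1}(\mathbf M-\mathbf A)$ has norm at most $1/2$ with respect to $|\cdot|_\infty$. A Neumann series gives the first two bounds. The third is the dual of the second. ∎

**Lemma 3.3.** *Suppose that $\mathbf M+\mathbf D$ and $\mathbf M+2\mathbf D$ satisfy the hypotheses of Lemma 3.2. Then $\mathbf G'=\mathcal N_{\mathbf M}((\mathbf M+\mathbf D)^{-1})$ is invertible, and $[(\mathbf G')^{-1}-\mathbf M]\le2[\mathbf D]^2$.*

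*Proof.* With $\mathbf W=\mathbf M+2\mathbf D$ we have $\mathbf G'=(\mathbf W-\mathbf D)^{-1}\mathbf W(\mathbf W-\mathbf D)^{-1}$. Therefore

$$(\mathbf G')^{-1}=(\mathbf W-\mathbf D)\mathbf W^{-1}(\mathbf W-\mathbf D)=\mathbf M+\mathbf D\mathbf W^{-1}\mathbf D.$$

Apply the first bound of Lemma 3.2 to $\mathbf W$. ∎

## 4. Two-level preconditioners for the discrete Hessian

### 4.1. The range of the additive preconditioner

Let $W_{2h}$ be the orthogonal complement of $V_{2h}$ in $V_h$. The two-level preconditioner of [7] is the identity on $W_{2h}$, and MLAS has the form $\mathcal N_H(G)$ for an operator $G$ with the same property. This property limits the range of $\beta$.

**Proposition 4.1.** *Let $G\in L(V_h)$ be symmetric positive definite with $G=I$ on $W_{2h}$, and let $\vartheta=\|K^h(I-\pi_{2h})\|$. Then $d_h(G,H^{-1})\ge\ln(1+\vartheta^2/\beta)$. If $\beta<\vartheta^2$, then $\mathcal N_H(G)$ has a negative eigenvalue.*

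*Proof.* Choose a unit vector $w\in W_{2h}$ with $\|K^hw\|=\vartheta$. Then $\langle G^{-1}w,w\rangle=1$, $\langle Hw,w\rangle=1+\vartheta^2/\beta$ and $\langle\mathcal N_H(G)w,w\rangle=1-\vartheta^2/\beta$. ∎

Consider the heat equation on $(0,\pi)$, discretized on uniform meshes as in Section 6.1. The interpolant $v$ of $\sin x$ is an eigenvector of the symmetric operator $K^h$, with eigenvalue bounded away from zero. Its second difference at the midpoint $x_i$ of a coarse element is $-4\sin^2(h/2)\sin x_i$, whereas that of a coarse function is zero. It follows that $\|(I-\pi_{2h})v\|\ge ch^2$, and so $\vartheta\ge ch^2$.

### 4.2. A preconditioner with orbit correction

Let $\mathbf G$ approximate $\mathbf A_h^{-1}$. The two-level choice is $\mathbf G=\mathbf A_{2h}^{-1}$. For $v\in V_h^2$, define $z^n=(y^n,q^n)$ by

$$z^0=\mathbf G\mathbf Ev,\qquad z^{n+1}=z^n-\mathbf G(0,\mathbf L_hy^n), \tag{4.1}$$

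and put

$$F_mv=y_0^m,\qquad Z_m=F_mF_m^*. \tag{4.2}$$

Each step of (4.1) corrects the defect in the state equations and needs no fine adjoint solve. We also consider the full Richardson iteration

$$\bar z^0=\mathbf G\mathbf Ev,\qquad\bar z^{n+1}=\bar z^n+\mathbf G(\mathbf Ev-\mathbf A_h\bar z^n). \tag{4.3}$$

**Theorem 4.2.** *Assume Condition 2.1. Suppose that $\mathbf A_h$ and $\mathbf A_h+\mathbf D$ satisfy the hypotheses of Lemma 3.2, that $2[\mathbf D]\le\varepsilon\le1$, and that $\mathbf G=(\mathbf A_h+\mathbf D)^{-1}$ maps $\mathcal U_h$ into itself. Then, for $m,n\ge0$,*

$$\|F_mv-Fv\|_H\le(\varepsilon+\rho\varepsilon^{m+1})\|v\|,\qquad\|\bar y_0^n-Fv\|_H\le2\rho\,\varepsilon^{n+1}\|v\|.$$

*Proof.* We first bound the error of any $z=(y,q)\in\mathcal U_h$ by its residual $r=(g,\varphi)=\mathbf Ev-\mathbf A_hz$. Let $e_0,\dots,e_J$ be the state components of $\mathbf A_h^{-1}r$. Then $e_0=Fv-y_0$ and

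$$e_J=B^he_0+\sum_{j=1}^JB_J^h\cdots B_{j+1}^h\varphi_j,$$

where the empty product is $I$. Since $\|e_0\|_H=\|(e_0,B^he_0)\|$, Lemma 3.2 and Condition 2.1[b] give

$$\|Fv-y_0\|_H\le\|(e_0,e_J)\|+\rho|\varphi|_1\le\sqrt8\,\kappa|r|_1+\rho|\varphi|_1. \tag{4.4}$$

Next, $I-\mathbf A_h\mathbf G=\mathbf D\mathbf G$. By Lemma 3.2,

$$|\mathbf D\mathbf Gr|_1\le\varepsilon|r|_1,\qquad|\mathbf D\mathbf G\mathbf Ev|_1\le R\overset{\rm def}{=}\frac{\varepsilon\|v\|}{\sqrt8\,\kappa}.$$

The residuals $r^n=(g^n,\varphi^n)$ of (4.1) satisfy $\varphi^n=-\mathbf L_hy^n$, $r^0=\mathbf D\mathbf G\mathbf Ev$ and

$$r^{n+1}=(g^n,0)+\mathbf D\mathbf G(0,\varphi^n).$$

Consequently $|\varphi^{n+1}|_1\le\varepsilon|\varphi^n|_1$ and $|r^{n+1}|_1\le|r^n|_1$. Inserting $|r^m|_1\le R$ and $|\varphi^m|_1\le\varepsilon^mR$ in (4.4) proves the first estimate.

For (4.3) the whole residual is bounded by $\varepsilon^nR$, and (4.4) gives the second estimate. ∎

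In (4.4) the possibly large number $\rho$ multiplies only the state defect. This is the reason forward solves suffice in (4.1).

## 5. A multilevel preconditioner

### 5.1. Design and work estimates

We apply the Newton recursion of [7] to the operators $\mathbf A_h$:

$$\mathbf G_0=\mathbf A_{h_0}^{-1},\qquad\mathbf G_i=\mathcal N_{\mathbf A_{h_i}}(\mathbf G_{i-1}). \tag{5.1}$$

For $h=h_l$ with $l\ge1$, the multilevel preconditioner is (4.2) with $\mathbf G=\mathbf G_{l-1}$.

Let $\mathbf A_\circ$ be the operator in (2.3) with every $B_j$ replaced by zero. Inverting it takes one subtraction of vectors. By induction, $\mathbf G_i$ is symmetric, leaves $\mathcal U_{h_i}$ invariant, and equals $\mathbf A_\circ^{-1}$ on the orthogonal complement. It therefore leaves all finer spaces invariant as well, and it can be evaluated as follows.

**Algorithm CYCLE.** ($r\mapsto\mathbf G_ir$)

1. $r_c\leftarrow\pi_{h_i}r$  // restrict each component
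2. if $i=0$ then $z\leftarrow\mathbf A_{h_0}^{-1}r_c$
3. else $z\leftarrow\mathbf G_{i-1}r_c$, followed by $z\leftarrow z+\mathbf G_{i-1}(r_c-\mathbf A_{h_i}z)$
4. return $z+\mathbf A_\circ^{-1}(r-r_c)$

Line 2 needs one solve with $H^{h_0}_\beta$, and two forward and two adjoint solves on the coarsest level. Transposing (4.1) gives the first two lines of the next algorithm.

**Algorithm MLOC** (Multi-Level with Orbit Correction). ($u\mapsto Z_mu$)

1. $(y,q)\leftarrow\mathbf G\mathbf E(u,0)$
2. repeat $m$ times: $(y,q)\leftarrow(y,q)-\mathbf G(\mathbf L_h^*q,0)$  // fine adjoint solve
3. $(y,q)\leftarrow\mathbf G\mathbf E(y_0,y_J)$
4. repeat $m$ times: $(y,q)\leftarrow(y,q)-\mathbf G(0,\mathbf L_hy)$  // fine forward solve
5. return $y_0$

Let $R(i)$ be the work for a Hessian product on level $i$, and $W(i)$ the work for $\mathbf G_i$. Neglecting transfers and vector additions, as in [7], we have $W(i)\le R(i)+2W(i-1)$. If $R(i)\ge\lambda R(i-1)$ with $\lambda>2$, the work for $Z_m$ is at most

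$$\Big(m+\frac{2(m+1)}{\lambda-2}\Big)R(l)+(m+1)2^lW(0). \tag{5.2}$$

The algorithms store $O(J)$ vectors on each level.

### 5.2. Error estimates

Define

$$\varepsilon_h\overset{\rm def}{=}48\kappa^2\alpha(2h)^p. \tag{5.3}$$

**Theorem 5.1** (MLOC error estimates). *Assume Condition 2.1 and $\varepsilon_{h_0}\le1/3$. Let $h=h_l$ with $l\ge1$, and let $m\ge0$. If $\eta=\varepsilon_h+\rho\,\varepsilon_h^{m+1}\le1/4$, then $Z_m$ and $\mathcal N_H(Z_m)$ are symmetric positive definite, and*

$$d_h(Z_m,H^{-1})\le3\eta,\qquad d_h(\mathcal N_H(Z_m),H^{-1})\le8\eta^2. \tag{5.4}$$

*Whatever the size of $\eta$, the iteration (4.3) satisfies $\|\bar y_0^n-Fv\|_H\le2\rho\,\varepsilon_h^{n+1}\|v\|$.*

Before the proof we record the case of a single factor. Like MLAS, the operator $\mathcal N_H(Z_0)$ uses one Hessian product on the finest level.

**Corollary 5.2.** *Assume Condition 2.1 of [7] and take $J=1$. There are $c,C>0$, independent of $\beta$, $h_0$ and $l\ge1$, such that $h_0^p\le c\sqrt\beta$ implies*

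$$d_h(\mathcal N_H(Z_0),H^{-1})\le C\,h^{2p}/\beta .$$

*Proof.* By Remark 2.2, $\eta=2\varepsilon_h\le Ch^p/\sqrt\beta$. ∎

*Proof of Theorem 5.1.* Put $\omega_i=8\kappa^2\alpha h_i^p$. By (3.1), $[\mathbf A_{h_i}-\mathbf A]\le\omega_i$. The hypothesis on $h_0$ reads $18\omega_0\le2^{-p}$. We claim that $\mathbf G_i$ is invertible and

$$[\mathbf G_i^{-1}-\mathbf A_{h_i}]\le\omega_i.$$

This is clear for $i=0$. Assume it for $i-1$, and let $\mathbf D_i=\mathbf G_{i-1}^{-1}-\mathbf A_{h_i}$. Then

$$[\mathbf D_i]\le2\omega_{i-1}+\omega_i\le3\omega_{i-1}=\varepsilon_{h_i}/2.$$

The operators $\mathbf A_{h_i}$, $\mathbf A_{h_i}+\mathbf D_i$ and $\mathbf A_{h_i}+2\mathbf D_i$ are symmetric and lie within $7\omega_0\le1/2$ of $\mathbf A$. Lemma 3.3 gives

$$[\mathbf G_i^{-1}-\mathbf A_{h_i}]\le18\omega_{i-1}^2\le2^{-p}\omega_{i-1}=\omega_i,$$

which proves the claim.

The same inequalities show that Theorem 4.2 applies with $\mathbf D=\mathbf D_l$ and $\varepsilon=\varepsilon_h$. Lemma 3.1 completes the proof. ∎

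**Remark 5.3.** The weights are needed only for the analysis. Suppose that each partial product $\gamma_1\cdots\gamma_j$ is multiplied by $s_j>0$, with $s_0=s_J=1$. Let $\boldsymbol\Sigma$ multiply $y_j$ by $s_j$ and $q_j$ by $1/s_j$. Then $\mathbf A_h$ becomes $\boldsymbol\Sigma^{-1}\mathbf A_h\boldsymbol\Sigma^{-1}$, $\mathbf G_i$ becomes $\boldsymbol\Sigma\mathbf G_i\boldsymbol\Sigma$, and $z^n$ becomes $\boldsymbol\Sigma z^n$. Hence $Z_m$ is unchanged.

## 6. Application to finite element approximations of parabolic problems

### 6.1. The inverse problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope. As in [7, Section 6.1], we consider $\partial_tu+A(t)u=0$ with homogeneous Dirichlet conditions, where

$$A(t)u=-\operatorname{div}(a\nabla u+bu)+cu. \tag{6.1}$$

The coefficients are smooth on $\overline\Omega\times[0,T]$, the matrix $a$ is symmetric and uniformly positive definite, and the bilinear form of $A(t)$ is uniformly coercive. The propagators $S(t,s)$ are then contractions, and $K=S(T,0)$.

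The spaces $V_h$ consist of continuous piecewise linear functions that vanish on $\partial\Omega$, on nested quasi-uniform meshes. Time is discretized by backward Euler with step $k=k_0h^2$, where $T/k$ is an integer. The discrete propagators are contractions too. For time nodes $s<t$ they satisfy

$$\|S(t,s)-S^h(t,s)\pi_h\|\le\frac{Ch^2}{t-s}. \tag{6.2}$$

This is the nonsmooth-data estimate of [15, 17], quoted in [7, (6.14)], with initial time $s$. Its constant depends on the coefficients through their bounds and ellipticity, so it is uniform in $s$. The error analysis uses no other property of the discretization.

Choose smooth functions $c_\pm(t)$ such that $c_-a\le\partial_ta\le c_+a$ on $\overline\Omega\times[0,T]$, as quadratic forms. Define increasing functions $\theta_\pm$ by

$$\theta_\pm''=c_\pm\theta_\pm',\qquad\theta_\pm(0)=0,\qquad\theta_\pm(T)=1.$$

The ratio $\theta_+'/\theta_-'$ is nondecreasing, so $\theta_+\circ\theta_-^{-1}$ is convex and $\theta_+\le\theta_-$. Put

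$$\delta\overset{\rm def}{=}\tfrac12\max_{[0,T]}(\theta_--\theta_+)\in[0,\tfrac12). \tag{6.3}$$

This number does not depend on $b$ or $c$. If $a$ is independent of $t$, we take $c_\pm=0$ and obtain $\delta=0$.

We speak of the *potential case* if $a$ is independent of $t$ and $b=2a\nabla\psi$ for a function $\psi$ that is smooth on $\overline\Omega\times[0,T]$. When $d=1$, every drift has this form.

For $0<\beta\le e^{-2}$, let

$$\Lambda=\tfrac12\ln(1/\beta),\qquad J=\lceil\Lambda\rceil,\qquad\tau=T/J.$$

Let $t_j$ be a coarsest-level time node nearest to $j\tau$. The factors are $S_j=S(t_j,t_{j-1})$ and $S_j^h=S^h(t_j,t_{j-1})\pi_h$.

**Theorem 6.1.** *In the setting above, fix $\nu>\delta$ and put $\mu=C_*\beta^{-\nu}$. In the potential case one may instead put $\mu=C_*\ln^2(1/\beta)$. The constant $C_*$ can be chosen independently of $\beta,h_0,l,m$ so that the following holds.*

*Let $0<\beta\le e^{-2}$, $\mu h_0^2\le1/3$ and $h=h_l$ with $l\ge1$. If*

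$$\eta=\mu h^2+\beta^{-1/2}(\mu h^2)^{m+1}\le\tfrac14,$$

*then $Z_m$ and $\mathcal N_H(Z_m)$ are symmetric positive definite and satisfy (5.4). Whatever the size of $\eta$, the iteration (4.3) with $v=(0,\beta^{-1/2}f_h)$ satisfies*

$$\|\bar y_0^n-u_h^{\min}\|_H\le2\beta^{-1}(\mu h^2)^{n+1}\|f_h\|.$$

Thus each pair of fine solves in (4.3) reduces the error bound by the factor $\mu h^2$. We state the consequences for the preconditioner before turning to the proof.

**Corollary 6.2.** *In each case below, let $\beta\le e^{-2}$ and let the coarsest level satisfy $h_0\ge2h$ and $\mu h_0^2\le1/3$. The conclusions hold as $h\to0$, uniformly in $\beta$.*

*(i) Let $a$ be independent of $t$, and fix $m$ and $0<s<4(m+1)$. If $\nu$ is small enough and $\beta\ge h^s$, then $d_h(Z_m,H^{-1})\to0$.*

*(ii) For general $a$, fix $s>0$ and $\nu>\delta$ with $s\nu<2$, and fix $m>s/(4-2s\nu)$. If $\beta\ge h^s$, then eventually $d_h(Z_m,H^{-1})\le Ch^2\beta^{-\nu}$, and this bound tends to zero.*

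*(iii) In the potential case, fix $0<s<1$ and let $\beta\ge\exp(-h^{-s})$. With $m=\lceil\ln\beta/((2-2s)\ln h)\rceil$, eventually $d_h(Z_m,H^{-1})\le Ch^2\ln^2(1/\beta)$.*

*Proof.* In (i) and (ii), insert $\mu h^2\le C_*h^{2-s\nu}$ and $\beta^{-1/2}\le h^{-s/2}$ in the definition of $\eta$. In (iii), $\mu h^2\le h^{1-s}$ for small $h$, so $(\mu h^2)^m\le\sqrt\beta$. ∎

Since $\delta<1/2$, part (ii) reaches some $s>4$ for every equation of the form (6.1).

The coarse levels do not hide a larger cost in case (i). Suppose that a time step and a projection each cost an amount proportional to $\dim V_h$. Then $R(i)\asymp h_i^{-d-2}$, and the $O(J)$ transfers on level $i$ cost $O(R(i))$. With the coarsest admissible $h_0$, forming and factoring $H_\beta^{h_0}$ costs at most a fixed power of $\mu$. For small $\nu$ this is $O(1/h)$. By (5.2), the total work, including setup, is that of $O(m+1)$ fine forward solves.

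### 6.2. Verification of conditional stability

In this subsection we assume $k_0h_0^2\le\tau/2$, so that $\tau/2\le t_j-t_{j-1}\le3\tau/2$. Let

$$\bar\theta=\tfrac12(\theta_++\theta_-),\qquad w_j=e^{\Lambda\bar\theta(t_j)},\qquad\gamma_j=w_j/w_{j-1}.$$

Then $w_J=\beta^{-1/2}$ and $1\le\gamma_j\le C$.

It suffices to prove (2.1). Indeed, the operators $S_j^*$, in reverse order, are propagators for $A(T-t)^*$. This operator has the form (6.1) with drift $-b$, so the potential case is preserved. Under time reversal, $\theta_\pm(t)$ becomes $1-\theta_\mp(T-t)$. Hence $\delta$ is unchanged and the $\gamma_j$ are reversed, and (2.2) is (2.1) for the reversed equation.

Given $y_0,\dots,y_J$, put

$$u_j=y_j/w_j,\qquad\varphi_j=u_j-S_ju_{j-1},\qquad\text{so that}\quad w_j\varphi_j=y_j-B_jy_{j-1}.$$

**Lemma 6.3.** *In the potential case, Condition 2.1[c] holds with $\kappa$ independent of $\beta$.*

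*Proof.* Let $u(t)=S(t,t_j)u_j$ on $[t_j,t_{j+1})$ and $u(T)=u_J$. We use the standard symmetrizing substitution $v=e^\psi u$ (cf. [5]). The function $v$ has jumps $e^{\psi(\cdot,t_j)}\varphi_j$. Between them it solves $v'+A_0v=Vv$, where $A_0=-\operatorname{div}(a\nabla\cdot)$ and

$$V=\partial_t\psi+\operatorname{div}(a\nabla\psi)-\nabla\psi\cdot a\nabla\psi-c.$$

Choose $M>0$ with $|V|\le M$. Put $\varkappa=8\pi M^2$ and $\Phi(t)=\Lambda t/T+\varkappa t(t-T)/2$.

Fix $t$, and let $\Pi$ be the spectral projection of $A_0$ for $[\Phi'(t),\infty)$. Since $\Phi$ is quadratic, the spectral theorem gives

$$e^{\Phi(t)-\Phi(s)}\|e^{-(t-s)A_0}\Pi\|\le e^{-\varkappa(t-s)^2/2}\qquad(s\le t),$$

$$e^{\Phi(t)-\Phi(s)}\|e^{(s-t)A_0}(I-\Pi)\|\le e^{-\varkappa(t-s)^2/2}\qquad(s\ge t).$$

Apply Duhamel's formula to $\Pi v$ forward from $0$, and to $(I-\Pi)v$ backward from $T$. With $Y=\sup_te^{\Phi(t)}\|v(t)\|$, this yields

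$$Y\le\|v(0)\|+e^\Lambda\|v(T)\|+C\sum_je^{\Phi(t_j)}\|\varphi_j\|+M\sqrt{2\pi/\varkappa}\;Y.$$

The last term equals $Y/2$. Both $\psi$ and $\Phi(t_j)-\ln w_j$ are bounded independently of $\beta$, so (2.1) follows. ∎

**Lemma 6.4.** *For general coefficients and every $\delta'>\delta$, Condition 2.1[c] holds with $\kappa^2\le C\Lambda\beta^{-\delta'}$.*

*Proof.* If $\Lambda$ is bounded, so is $J$, and (2.1) follows by forward substitution. We may therefore take $\Lambda$ large.

Extend the coefficients and $c_+$ smoothly to a slightly larger time interval, on which ellipticity and coercivity persist. For $\zeta>0$, define $\theta$ by

$$\theta''=(c_++2\zeta)\theta',\qquad\theta(0)=0,\qquad\theta(T)=1.$$

Fix $\zeta$ so small that $|\theta-\theta_+|\le\zeta'\overset{\rm def}{=}(\delta'-\delta)/2$ on $[0,T]$. The hypothesis of Theorem A.1 holds on a neighborhood of $[0,T]$. For large $\Lambda$ this neighborhood contains $t_{J+1}\overset{\rm def}{=}T+\tau$. Put $\tilde w_j=e^{\Lambda\theta(t_j)}$ and

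$$R=\|u_0\|+\tilde w_J\|u_J\|+\sum_{j=1}^J\tilde w_j\|\varphi_j\|.$$

For $0\le j\le J$, let $\chi_j$ increase smoothly from $0$ to $1$, with $\chi_j'$ supported inside $(t_j,t_{j+1})$ and bounded by $C/\tau$. With $\varphi_0=u_0$, define

$$U(t)=(1-\chi_J(t))\sum_{j=0}^{J-1}\chi_j(t)S(t,t_j)\varphi_j.$$

This function has compact support in $(0,t_{J+1})$. By parabolic smoothing it has the regularity required in Theorem A.1. Moreover, $U(t_j)=u_j-\varphi_j$ for $1\le j\le J$, and

$$U'+AU=\begin{cases}\chi_j'\,S(t,t_j)\varphi_j&\text{on }(t_j,t_{j+1}),\ j<J,\\ -\chi_J'\,S(t,T)(u_J-\varphi_J)&\text{on }(t_J,t_{J+1}).\end{cases}$$

Since $\tau\asymp1/\Lambda$, the weight $e^{\Lambda\theta}$ varies by a bounded factor on each subinterval. Theorem A.1 gives

$$\|e^{\Lambda\theta}U\|_{L^2(0,t_{J+1};\mathcal X)}\le C(\Lambda\tau)^{-1/2}R\le CR.$$

For $t\in(t_{j-1},t_j)$, Duhamel's formula gives $\|U(t_j)\|\le\|U(t)\|+\|\varphi_{j-1}\|$. Averaging over $t$, we obtain

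$$\max_j\tilde w_j\|u_j\|\le C\sqrt\Lambda\,R.$$

Finally, $0\le\bar\theta-\theta_+\le\delta$ implies $e^{-\Lambda\zeta'}\tilde w_j\le w_j\le e^{\Lambda(\delta+\zeta')}\tilde w_j$. Hence (2.1) holds with $\kappa=C\sqrt\Lambda\,e^{\Lambda\delta'}$. ∎

*Proof of Theorem 6.1.* For $C_*$ large enough, $\mu h_0^2\le1/3$ implies $k_0h_0^2\le\tau/2$. By (6.2), Condition 2.1[a] holds with $p=2$ and $\alpha=CJ/\tau\le C\Lambda^2$. The discrete factors are contractions, so [b] holds with $\rho=\beta^{-1/2}$.

In the potential case, Lemma 6.3 gives $\varepsilon_h\le C\Lambda^2h^2$. In general, Lemma 6.4 with $\delta<\delta'<\nu$ gives

$$\varepsilon_h\le C\Lambda^3\beta^{-\delta'}h^2\le C\beta^{-\nu}h^2.$$

Thus $\varepsilon_h\le\mu h^2$ on every level, and Theorem 5.1 applies. ∎

## 7. Lower bounds for linear schemes

Fix an index $j$. A *linear scheme with $n$ calls* is a fixed sequence of linear operations, of which at most $n$ are applications of the finest-level factor $S_j^h$ or its adjoint. The remaining operations may depend on $\beta$, the continuous problem, the coarser levels and the other factors, but not on $S_j^h$.

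MLAS is such a scheme with $n=2$, and $Z_m$ is one with $n=2m$. Krylov methods, and methods that invert matrices assembled from finest-level solves, are outside this class.

If $S_j^h$ depends affinely on a real parameter $\sigma$, the operator $Z(\sigma)$ produced by a linear scheme is a polynomial of degree at most $n$. Let $H(\sigma)$ be the corresponding Hessian, and put

$$D=\sup_{|\sigma|\le h^p}d_h\big(Z(\sigma),H(\sigma)^{-1}\big).$$

We set $D=\infty$ unless all these $Z(\sigma)$ are symmetric positive definite.

**Proposition 7.1.** *Let $r=m+1$, $h\le1$ and $\beta\le h^{2pr}$. Suppose that $K^h|_{V_h}$ has $r$ singular values that are at least $s_0>0$, and a further one that is at most $\sqrt\beta$. Then there is $N\in L(V_h)$ with $\|N\|=1$ such that, for the family $S_1^h(I-\sigma N)$, every linear scheme with at most $2m+1$ calls satisfies*

$$D\ge\tfrac12\ln\big(h^p\beta^{-1/(2r)}\big)-C(m,s_0).$$

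*Proof.* Let $e_0,\dots,e_r$ be orthonormal right singular vectors for these values, with $e_0$ belonging to the small one. Put $Ne_{i-1}=e_i$ for $1\le i\le r$, and $N=0$ on the orthogonal complement of $e_0,\dots,e_{r-1}$. We estimate

$$\lambda(\sigma)=\langle H(\sigma)^{-1}e_r,e_r\rangle=\sup_{u\ne0}\frac{\langle u,e_r\rangle^2}{\|u\|_{H(\sigma)}^2},\qquad|\sigma|\le1.$$

If $\|u\|_{H(\sigma)}=1$, its coefficients satisfy $|u_0|\le1$ and $|u_i-\sigma u_{i-1}|\le\sqrt\beta/s_0$ for $1\le i\le r$. On the other hand, $u=\sum_{i=0}^r\sigma^ie_i$ satisfies $(I-\sigma N)u=e_0$, so $\|u\|^2_{H(\sigma)}\le r+2$. Therefore

$$\frac{\sigma^{2r}}{r+2}\le\lambda(\sigma)\le\Big(|\sigma|^r+\frac{r\sqrt\beta}{s_0}\Big)^2.$$

Put $\sigma_0=\beta^{1/(2r)}$ and $x=h^p/\sigma_0\ge1$. The polynomial $P(\sigma)=\langle Z(\sigma)e_r,e_r\rangle$ has degree at most $2r-1$, and $|P|\le Ce^D\beta$ on $[-\sigma_0,\sigma_0]$. Equivalence of norms on polynomials gives $P(h^p)\le Ce^D\beta x^{2r-1}$. But $P(h^p)\ge e^{-D}\beta x^{2r}/(r+2)$. Hence $e^{2D}\ge x/C$. ∎

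For the heat equation of Section 4.1, the $r$ largest singular values stay bounded below as $h\to0$, and the smallest is at most $\exp(-c/h^2)$. The perturbation increases $\alpha$ only by a constant, so the proof of Theorem 6.1 covers the whole family. With $\beta=h^s$, we conclude that $Z_m$ achieves $D\to0$ if $s<4(m+1)$. If $s>4(m+1)$, every linear scheme with as many calls has $D\to\infty$.

The restriction $s\delta<2$ implicit in Corollary 6.2(ii) also cannot be relaxed beyond its endpoint for discretizations known only to be stable and to satisfy (6.2).

**Example 7.2.** Let $\Omega=(0,\pi)^2$, $a=\operatorname{diag}(e^t,e^{T-t})$ and $b=c=0$. With $c_\pm=\pm1$ we find

$$\theta_+(t)=\frac{e^t-1}{e^T-1},\qquad\theta_-(t)=1-\theta_+(T-t),\qquad\delta=\tfrac12\tanh(T/4).$$

Let $V_h$ be spanned by the sine modes of frequency at most $1/h$, and let $S_j^h=S_j\pi_h$. Then (6.2) holds.

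For a large integer $n$, let $e_1,e_2$ be the normalized modes with frequencies $(n,1)$ and $(1,n)$. Choose $\beta$ so that $\Lambda=(e^T-1)(n^2+1)$, and let $h=\beta^{1/s}$ with $s>2/\delta$. Let $t_j$ be a partition point nearest to $T/2$. Replace $S_j^h$ by $(I+\sigma N)S_j^h$, where $Nu=\langle u,e_1\rangle e_2$.

The span of $e_1,e_2$ and its complement are invariant, and

$$B^he_1=e_1+\sigma\Gamma e_2,\qquad B^he_2=e_2,$$

$$\Gamma=\exp\big((e^T-1)(n^2-1)(\theta_--\theta_+)(t_j)\big)\ge c\beta^{-\delta}.$$

Thus $\langle H(\sigma)^{-1}e_1,e_1\rangle=2/(4+\sigma^2\Gamma^2)$. The polynomial $\langle Z(\sigma)e_1,e_1\rangle$ is at least $e^{-D}/2$ at zero, and its modulus is at most $8e^D(h^2\Gamma)^{-2}$ on $[h^2/2,h^2]$. For any fixed number of calls, equivalence of norms gives $e^D\ge ch^2\beta^{-\delta}\to\infty$.

## Appendix A. A Carleman estimate

Let the coefficients in (6.1) be smooth and uniformly elliptic on a compact time interval $\mathcal I$. Write $A(t)=A_0(t)+A_1(t)$, where $A_0(t)=-\operatorname{div}(a\nabla\cdot)$ and $A_1(t)$ is of first order. Since $\Omega$ is convex, $A_0(t)$ is self-adjoint on $\mathcal D=H^2\cap H_0^1$, and $\|v\|_2\le C\|A_0(t)v\|$. For functions of time, $\|\cdot\|$ and $\|\cdot\|_k$ include the $L^2$-norm in $t$.

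**Theorem A.1.** *Let $\theta$ be smooth on $\mathcal I$ with $\theta'>0$, and suppose that $\partial_ta\le(\theta''/\theta'-\zeta)a$ for some $\zeta>0$. There are $C$ and $\Lambda_0$ such that*

$$\sqrt\Lambda\,\|e^{\Lambda\theta}u\|\le C\|e^{\Lambda\theta}(u'+Au)\|$$

*for all $\Lambda\ge\Lambda_0$ and all $u\in H^1(\mathcal I;L^2)\cap L^2(\mathcal I;\mathcal D)$ that vanish near the endpoints of $\mathcal I$.*

Lemma 6.4 needs $\zeta$ to be arbitrarily small compared with the drift, so the drift cannot simply be absorbed. We localize in time, in the manner of [14, Chapter VIII], and keep the drift in the following model problem.

**Lemma A.2.** *Let $N,Q,W$ be operators on a finite-dimensional real Hilbert space. Assume that $N$ and $Q$ are symmetric, $Q\ge q_0\Lambda I$ with $q_0>0$, and $\|W\|\le M\sqrt\Lambda$. Then every smooth, compactly supported $z$ satisfies*

$$\sqrt\Lambda\,\|z\|\le e^{(M+1)^2/q_0}\,\|z'+(N-tQ+W)z\|.$$

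*Proof.* Rescaling $t$ reduces the claim to $\Lambda=1$. Let $g=z'+(N-tQ+W)z$. Its Fourier transform is

$$\hat g=(i\xi+N+W)\hat z-iQ\hat z'.$$

Take the imaginary part of the inner product with $\hat z(\xi)$. For $n(\xi)=\langle Q\hat z,\hat z\rangle\ge q_0|\hat z|^2$, this gives

$$n'\ge(2\xi-2M-1)|\hat z|^2-|\hat g|^2.$$

Let $\omega(\xi)=\exp\big(2(M+1)\min(\xi,M+1)/q_0\big)$. Considering $0<\xi<M+1$ and $\xi>M+1$ separately, we find

$$(\omega n)'\ge\omega\,(|\hat z|^2-|\hat g|^2).$$

The integral of the left side over $(0,\infty)$ is $-n(0)\le0$. Hence

$$\int_0^\infty|\hat z|^2\le e^{2(M+1)^2/q_0}\int_0^\infty|\hat g|^2.$$

Since $z$ and $g$ are real, Plancherel's theorem finishes the proof. ∎

*Proof of Theorem A.1.* Put

$$y=e^{\Lambda\theta}u,\qquad N(t)=A_0(t)-\Lambda\theta'(t),\qquad P=\partial_t+N(t)+A_1(t).$$

We must show that

$$\sqrt\Lambda\,\|y\|\le C\|Py\|. \tag{A.1}$$

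By mollification we may assume that $y$ is smooth in $t$ with values in $\mathcal D$. Suppose first that $y$ is supported within distance $\ell=\Lambda^{-1/3}$ of a point $t_*\in\mathcal I$. We may assume that $\|y\|=1$ and $\|Py\|\le\sqrt\Lambda$.

*Step 1: preliminary bounds.* Integration by parts gives

$$\|y'+Ny\|^2=\|y'\|^2+\|Ny\|^2-\int\langle N'y,y\rangle\,dt.$$

Hence $\|Ny\|^2\le C(\Lambda+\|y\|_1^2)$. Ellipticity gives $\|y\|_1^2\le C(\|Ny\|+\Lambda)$. It follows that

$$\|Ny\|+\|y\|_1\le C\sqrt\Lambda,\qquad\|y\|_2\le C\Lambda.$$

*Step 2: freezing the coefficients.* Let $N_*=N(t_*)$, $Q=-N'(t_*)$ and $W=A_1(t_*)$. Put

$$P_*=\partial_t+N_*-(t-t_*)Q+W.$$

Taylor's formula and Step 1 give

$$\|N_*y\|\le C(\sqrt\Lambda+\ell\Lambda)\le C\Lambda^{2/3},\qquad\|(P-P_*)y\|\le C(\ell^2\Lambda+\ell\sqrt\Lambda)\le C\Lambda^{1/3}.$$

*Step 3: spectral localization.* Let $\Pi$ be the spectral projection of $N_*$ for $[-\sigma\Lambda,\sigma\Lambda]$, where $0<\sigma\le1$. It has finite rank. For $v$ in its range, $\|Wv\|\le C\|v\|_1\le M\sqrt\Lambda\|v\|$. With all coefficients evaluated at $t_*$, we also have

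$$\begin{aligned}\langle Qv,v\rangle&\ge\Lambda\theta''\|v\|^2-(\theta''/\theta'-\zeta)\langle A_0v,v\rangle\\&=\zeta\Lambda\theta'\|v\|^2-(\theta''/\theta'-\zeta)\langle N_*v,v\rangle\ \ge\ (\zeta\min\theta'-C\sigma)\Lambda\|v\|^2.\end{aligned}$$

Fix $\sigma$ so that the last bracket is a positive number $q_0$. The numbers $\sigma,q_0,M$ are independent of $\Lambda$ and $t_*$.

For $w=(I-\Pi)y$, Step 2 gives

$$\|w\|\le\frac{\|N_*y\|}{\sigma\Lambda}\le C\Lambda^{-1/3},\qquad\|w\|_2\le C(\|N_*y\|+\Lambda\|w\|)\le C\Lambda^{2/3}.$$

By interpolation, $\|w\|_1\le C\Lambda^{1/6}$. The function $z=\Pi y$ satisfies

$$\Pi P_*z=\Pi P_*y+(t-t_*)\Pi Qw-\Pi Ww,$$

so $\|\Pi P_*z\|\le\|Py\|+C\Lambda^{1/3}$. Lemma A.2, applied on the range of $\Pi$, yields

$$\sqrt\Lambda\,(1-C\Lambda^{-1/3})\le C\big(\|Py\|+\Lambda^{1/3}\big).$$

For large $\Lambda$ this proves (A.1) for localized $y$, uniformly in $t_*$.

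*Step 4: summation.* Choose smooth functions $\chi_i$, each supported in an interval of length $\ell$, with $\sum\chi_i^2=1$ and $\sum(\chi_i')^2\le C\ell^{-2}$. For general $y$,

$$\Lambda\|y\|^2\le C\sum_i\|P(\chi_iy)\|^2\le C\|Py\|^2+C\Lambda^{2/3}\|y\|^2.$$

The last term is absorbed for large $\Lambda$. ∎

## Appendix B. Notation summary

| Symbol | Meaning | Place |
|---|---|---|
| $H=H^h_\beta$ | discrete Hessian | (1.1) |
| $S_j,\ B_j$ | factors of $K$, weighted factors | Section 2 |
| $\alpha,\rho,\kappa$ | approximation and stability constants | Condition 2.1 |
| $\mathbf A,\ \mathbf A_h$ | optimality operators | (2.3) |
| $F,\ F_m$ | exact and approximate factors of $H^{-1}$ | (2.4), (4.2) |
| $d_h,\ [\,\cdot\,]$ | spectral distance, backward error norm | Section 3 |
| $Z_m$ | MLOC preconditioner | (4.2), Section 5.1 |
| $\mathbf G_i$ | W-cycle for $\mathbf A_{h_i}$ | (5.1) |
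| $\varepsilon_h$ | contraction bound | (5.3) |
| $\delta,\ \mu$ | dependence on $\beta$ for parabolic problems | (6.3), Theorem 6.1 |
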